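# The Oracle Complexity of Projection by Successive Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many trust region linear programs are needed to compute one Euclidean projection onto a polyhedron in $\mathbb{R}^n$, when the polyhedron is accessible only through exact solutions and multipliers of these programs. We give a deterministic algorithm that reaches relative accuracy $\varepsilon$ with $O((n\ln n)^{1/3}\ln(1/\varepsilon))$ subproblems, each posed on a parallelotope centered at a feasible iterate. The exponent $1/3$ is optimal. At accuracy $1/4$, every deterministic method whose trust regions have at most $N$ facets needs $\Omega((n/\ln N)^{1/3})$ subproblems in the worst case, although $O(\ln n)$ randomly rotated cubes succeed with constant probability. If the trust regions must be boxes, the deterministic complexity at this accuracy lies between $\Omega(\sqrt n/\ln^2 n)$ and $O(\sqrt n)$.

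## 1 Introduction

In this paper we measure the cost of replacing one quadratic subproblem by linear ones. Ferris and Zavriev [8] proved the linear convergence of a method for minimizing $f$ over a convex set $X$ that is built on the subproblem

$$\mathcal{LP}(x,r):\quad \min_h\ \langle\nabla f(x),h\rangle\quad\text{subject to}\quad x+h\in X,\ \ \|h\|_*\le r .$$

Their analysis treats its solutions as approximations to the gradient projection step $\mathcal{QP}(x,a)$, the Euclidean projection of $x-a\nabla f(x)$ onto $X$. They allow any norm $\|\cdot\|_*$, and a polyhedral norm gives a linear program when $X$ is polyhedral. Suppose that this norm may be chosen afresh at every iteration. How many linear programs does it take to solve one problem $\mathcal{QP}(x,a)$?

The known estimates depend on the distortion $d$ of the trust region, the ratio of its Euclidean circumradius to its inradius. The analyses of Garber and Hazan [10] and of Richtárik and Qian [21, Theorem 3.11] give $O(d^2\ln(1/\varepsilon))$ subproblems; see [20] for the Euclidean norm. A unit ball with $N$ facets has $d^2\ge n/(2\ln N)$ [3]. For polynomially many facets these estimates are therefore nearly linear in $n$, and a square root acceleration would leave about $\sqrt n$. Cutting plane methods, which need no trust region, have bounds that are at least linear in $n$ [12, 16].

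We show that the correct exponent for deterministic methods is $1/3$. The main idea is that long, unproductive steps reveal directions in which $X$ is thick. Once about $n^{1/3}$ such directions are known, a cube can be rotated and flattened so that the thickness of $X$ makes up for its poor shape.

We will consider the problem

$$\mathcal{P}:\quad \min_{x\in X} f(x):=\tfrac12\|x-z\|^2,$$

where $X\subset\mathbb{R}^n$ is a polyhedron, $n\ge2$, and $\|\cdot\|$ is the Euclidean norm. The solution is the projection $x^*=\pi_X(z)$. A method is given $z$ and a point $x^0\in X$. It has *accuracy* $\varepsilon$ if its output $x$ satisfies $\|x-x^*\|\le\varepsilon\|x^0-z\|$. It learns about $X$ only by choosing a vector $c$ and a nonempty polytope $B$, and posing

$$\mathcal{LP}(c,B):\quad \min_y\ \langle c,y\rangle\quad\text{subject to}\quad y\in X\cap B .$$

An *answer* consists of a *cut* $H=\{y\mid\langle v,y\rangle\le\beta\}\supseteq X$, where $v=0$ is allowed, and, unless $H\cap B=\emptyset$, a point of $X\cap B$ that minimizes $\langle c,\cdot\rangle$ over $H\cap B$. The cut is the information carried by the multipliers of the trust region constraints (Lemma 2.1). A method must succeed whichever valid answers it receives.

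At accuracy $1/4$ our bounds on the number of subproblems are as follows.

| Trust regions | Method | Upper bound | Lower bound |
|---|---|---|---|
| at most $N$ inequalities, $N\ge 2n$ | deterministic | $O((n\ln n)^{1/3})$ | $\Omega((n/\ln N)^{1/3})$ |
| boxes | deterministic | $O(\sqrt n)$ | $\Omega(\sqrt n/\ln^2n)$ |
| rotated cubes | randomized, success probability $1/2$ | $O(\ln n)$ | |

The deterministic upper bounds extend to accuracy $\varepsilon$ with a factor $\ln(1/\varepsilon)$. The first is attained with the subproblem $\mathcal{LP}(x,r)$ itself, at feasible centers and with gradient objectives. The lower bounds allow arbitrary centers and objectives.

We count subproblems only, and our constants are large. Trust regions are described in the original variables. This restriction matters, since auxiliary variables permit compact descriptions of nearly round polytopes [5].

The algorithm combines conditional gradient steps with the outer approximation of Haugazeau [13] and the width estimate of Kashin [15] and Garnaev and Gluskin [11]. Trading primal against dual progress is familiar from linear coupling [2]. The lower bounds use resisting oracles [17] and the orthogonal vertices common in conditional gradient lower bounds [14]; see [9] for a recent construction for weak proximal oracles. The gap between deterministic and randomized methods recalls that for volume computation [4]. The exponent $1/3$ also occurs in reductions in the opposite direction, to least squares problems [1, 7], by arguments that we do not use.

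Section 2 collects some technical results, and Section 3 states the algorithm. In Section 4 we prove its rate, the corresponding lower bound and the randomized result. Boxes are treated in Section 5.

## 2 Technical Preliminaries

Let $\mathbb{B}$ denote the Euclidean unit ball. The first lemma shows that answers exist, and that a cut for a set of low dimension involves few trust region constraints.

**Lemma 2.1** *Let $X$ be a nonempty polyhedron of dimension at most $t$, and let $B=\{y\mid\langle a_j,y\rangle\le\beta_j,\ j=1,\dots,N\}$ be a polytope. Then $\mathcal{LP}(c,B)$ has an answer whose normal $v$ lies in the span of $c$ and at most $t+1$ of the $a_j$.*

**Proof** Suppose that the program has a solution $y$. By duality there is $\lambda\ge0$, supported on the constraints active at $y$, such that $y$ minimizes $\langle c+\sum\lambda_ja_j,\cdot\rangle$ over $X$. This property depends only on the component of $\sum\lambda_ja_j$ parallel to $X$. By Carathéodory's theorem we may therefore assume that $\lambda$ has at most $t$ nonzero entries. Put $v=-c-\sum\lambda_ja_j$ and $\beta=\langle v,y\rangle$. For $y'\in H\cap B$,

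$$\langle c,y'-y\rangle=-\langle v,y'-y\rangle-\sum\lambda_j\langle a_j,y'-y\rangle\ge0 .$$

If $X\cap B=\emptyset$, Helly's theorem shows that at most $t+1$ of the inequalities are already inconsistent on $X$. Farkas' lemma gives $\lambda\ge0$, supported on these, with $\sum\lambda_j(\langle a_j,y\rangle-\beta_j)\ge1$ on $X$. Take $v=-\sum\lambda_ja_j$ and $\beta=-1-\sum\lambda_j\beta_j$. $\square$

For $q\in\mathbb{R}^n$ let $W(q):=\{y\mid\langle q-z,y-q\rangle\ge0\}$. We call $q$ a *lower point* if $X\subseteq W(q)$. Both $z$ and $x^*$ are lower points. For $x\in X$ we define the *gap*

$$\Delta(x,q):=f(x)-f(q).$$

The update in the next lemma is that of [13].

**Lemma 2.2** *Let $x\in X$ and let $q$ be a lower point. The following assertions hold.*

*i. $\|x-q\|^2\le2\Delta(x,q)$, $\ \|x-x^*\|^2\le2\Delta(x,q)$, and $\langle\nabla f(x),x-q\rangle\ge\Delta(x,q)$.*

*ii. For every cut $H$, the point $q^+:=\pi_{W(q)\cap H}(z)$ is a lower point in $H$, and $f(q^+)\ge f(q)+\frac12\|q^+-q\|^2$.*

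**Proof** Expanding $f$ about $q$ gives

$$f(y)\ge f(q)+\tfrac12\|y-q\|^2\quad\text{for all } y\in W(q). \tag{1}$$

This proves the first inequality in (i) and shows that $f(x^*)\ge f(q)$. The second inequality follows by applying (1) to the lower point $x^*$, and the third follows from convexity. In (ii), the optimality conditions for $q^+$ give $X\subseteq W(q)\cap H\subseteq W(q^+)$, and (1) applies with $y=q^+$. $\square$

A sequence of damped steps leaves room around the current iterate in every direction that has been used.

**Lemma 2.3** *Let $x^0\in X$ and $x^{i+1}=x^i+t_ih_i$, where $x^i+h_i\in X$, $t_i\ge0$ and $\sum t_i\le1/4$. Let $Z_k:=\sum_{i<k}[-1,1]\,t_ih_i$. Then $x^k+\frac12Z_k\subseteq X$.*

**Proof** Let $\theta_k=\prod_{i<k}(1-2t_i)\ge1/2$. We show by induction that $x^k+\theta_kZ_k\subseteq X$. Take $w\in\theta_kZ_k$ and $t\in[0,2t_k]$. Then $w'=(1-2t_k)w/(1-t)$ also lies in $\theta_kZ_k$, so $X$ contains

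$$(1-t)(x^k+w')+t(x^k+h_k)=x^{k+1}+(1-2t_k)w+(t-t_k)h_k .$$

Every point of $x^{k+1}+\theta_{k+1}Z_{k+1}$ has this form. $\square$

We will need the following estimate of the widths of the Euclidean ball.

**Theorem 2.4 ([11, 15])** *There is an absolute constant $C_0\ge2$ such that, for all integers $1\le m<k$, some $m$-dimensional subspace $G\subset\mathbb{R}^k$ satisfies*

$$\mathbb{B}\subseteq G+[-\omega,\omega]^k,\qquad\omega=C_0\sqrt{\ln(ek/m)/m}.$$

From now on we fix

$$m:=\big\lceil(C_0^2\,n\ln(en))^{1/3}\big\rceil\ge2, \tag{2}$$

so that $\omega\sqrt k\le m$ whenever $m<k\le n$. The subspace $G$ depends only on the dimensions, and we regard it as given. By a *parallelotope* we mean an injective linear image of a cube centered at the origin.

**Corollary 2.5** *Let $E\subset F$ be subspaces of $\mathbb{R}^n$ with $\dim E=m<\dim F$. There is a parallelotope $K(E,F)$ spanning $F$ such that*

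$$K(E,F)\subseteq m\mathbb{B},\qquad F\cap\mathbb{B}\subseteq K(E,F)+(E\cap2\mathbb{B}).$$

**Proof** Identify $F$ isometrically with $\mathbb{R}^k$ so that $E=G$. Let $D$ be the linear map that multiplies $E$ by $1/m$ and fixes its orthogonal complement. Put $K(E,F)=D[-\omega,\omega]^k$. The first inclusion holds because $\omega\sqrt k\le m$.

Given $y\in F\cap\mathbb{B}$, choose $w\in[-\omega,\omega]^k$ with $y-w\in E$. Then $y-Dw$ lies in $E$. It therefore equals $\pi_E(y)-\pi_E(w)/m$, which has norm at most $2$. $\square$

Both lower bounds will end with the following observation.

**Lemma 2.6** *Let $x^0=0$ and $\|z\|=1$. Suppose that a deterministic method stops after receiving answers that are valid for a polytope $P\ni0$, and that*

*i. all the cuts contain a point $e$ with $\|e-z\|\le1/8$;*

*ii. every $y\in P$ has the form $\alpha z+b+w$, where $b\perp z$, $\|b\|\ge2\alpha-1/8$ and $\|w\|\le1/8$.*

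*Then the method fails to have accuracy $1/4$ for $X=P$ or for $X=\operatorname{conv}(P\cup\{e\})$.*

**Proof** By (i) the answers are valid for both sets, so the output is the same for both. The solution for the second set is within $1/8$ of $z$. For $y\in P$,

$$\|y-z\|\ge\sqrt{(1-\alpha)^2+\|b\|^2}-\frac18\ge\frac{2(1-\alpha)+\|b\|}{\sqrt5}-\frac18\ge\frac{15}{8\sqrt5}-\frac18>\frac58 .$$

The two solutions are therefore more than $1/2$ apart. $\square$

## 3 The Variable Norm Method

The algorithm first uses cubes whose axes are aligned with its previous long steps. This forces each new long step into a new direction, as the next lemma shows.

**Lemma 3.1** *Let $s_1,\dots,s_j$, $j\le2m$, be unit vectors. Suppose that $|\langle u_i,s_k\rangle|\le1/(5\sqrt m)$ for all $i<k\le j$, where $u_1,\dots,u_{k-1}$ are obtained from $s_1,\dots,s_{k-1}$ by the Gram–Schmidt process. Then the $s_k$ are linearly independent. If $j=2m$, there is a subspace $E_*$ of dimension $m+2$, determined by these vectors, with*

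$$E_*\cap\tfrac12\mathbb{B}\subseteq\sum_{k=1}^{2m}[-1,1]\,s_k .$$

**Proof** The component of $s_k$ in the span of its predecessors has squared norm at most $2/25$. By induction the vectors are independent, and $\langle u_k,s_k\rangle\ge\sqrt{23/25}>0.95$.

Let $j=2m$. In the basis $u_1,\dots,u_{2m}$, the matrix $S$ with columns $s_k$ is the sum of its diagonal and a strictly triangular matrix $U$. The squared Frobenius norm of $U$ is at most $2m/25$. The $(m-1)$st largest singular value of $U$ is thus at most $(2m/(25(m-1)))^{1/2}\le0.4$.

Hence $\|S\nu\|\ge\|\nu\|/2$ on a subspace of dimension $m+2$. Let $E_*$ be the image of this subspace under $S$. Every point of $E_*\cap\frac12\mathbb{B}$ equals $S\nu$ for some $\nu$ with $\|\nu\|\le1$. $\square$

The algorithm runs in stages. Within a stage, $j$ counts the long steps and $i$ counts the short ones.

**Algorithm VNLP**

**Parameters** $m$ as in (2), $\tau:=1/1600$.

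**Input** $x^0\in X$, $z\in\mathbb{R}^n$.

**Step 0 (Initialization):** Set $x:=x^0$, $q:=z$.

**Step 1 (New stage):** Set $R:=\Delta(x,q)^{1/2}$, $\ \ell:=\tau R/\sqrt m$, $\ \gamma:=\tau/(5m)$, $\ i:=0$, $\ j:=0$.

**Step 2 (Trust region):** If $x=q$, exit.

If $j<2m$, extend the Gram–Schmidt vectors $u_1,\dots,u_j$ of $s_1,\dots,s_j$ to an orthonormal basis and set

$$K:=\{h\mid|\langle u_k,h\rangle|\le R,\ k=1,\dots,n\}. \tag{3}$$

If $j=2m$, choose an $m$-dimensional subspace $E\subset E_*$ orthogonal to both $x-q$ and $\nabla f(x)$. Let $F:=(x-q)^\perp$ and set

$$K:=[-R,R]\,\frac{x-q}{\|x-q\|}+\frac{\ell}{16}K(E,F). \tag{4}$$

**Step 3 (Subproblem):** Solve $\mathcal{LP}(\nabla f(x),x+K)$ to obtain a solution $x+h$ and a cut $H$. Replace $q$ by the point $q^+$ of Lemma 2.2.

**Step 4 (Move):** If $\|h\|>5\sqrt mR$, take a *long step*: set $j:=j+1$, $s_j:=h/\|h\|$ and $x:=x+\ell s_j$. Otherwise take a *short step*: set $i:=i+1$ and $x:=x+th$, where $t$ minimizes $f(x+th)$ over $[0,\gamma]$. If $i=m$ go to Step 1, else go to Step 2.

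Each set $K$ is the unit ball of a norm $\|h\|_*=\|Ah\|_\infty$ with $A$ square and nonsingular. Thus Step 3 is the problem $\mathcal{LP}(x,1)$ of [8] for that norm.

Long steps taken with (3) satisfy the hypothesis of Lemma 3.1. When $j=2m$, the subspace $E_*$ therefore exists and $\dim F\ge2m-1>m$, so (4) is well defined. The set (4) has circumradius at most $R+\ell m/16\le5\sqrt mR$ and produces only short steps. A complete stage consequently has $m$ short steps and at most $2m$ long ones.

Since $\ell=5\sqrt mR\,\gamma$, every step has the form $th$ with $0\le t\le\gamma$, and the iterates remain feasible. If the algorithm exits, then $x=x^*$ by Lemma 2.2(i).

## 4 General Case: Complexity Theory

We always have $\langle\nabla f(x),h\rangle\le0$. A long step therefore increases the gap by at most $\ell^2/2$, while short steps and updates of $q$ do not increase it. The total increase during a stage is at most

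$$m\ell^2=\tau^2R^2 . \tag{5}$$

The following lemma shows that the short steps more than repay this loss.

**Lemma 4.1** *An iteration that starts with $\Delta(x,q)\ge R^2/2$ and takes a short step reduces the gap by at least $2\ell^2$.*

**Proof** We may assume that $f(q^+)-f(q)<2\ell^2$. Lemma 2.2 and (5) then give

$$\|q^+-q\|\le2\ell,\qquad\|q^+-x\|\le2R,\qquad\langle\nabla f(x),x-q^+\rangle\ge\frac{R^2}2-2\ell^2\ge\frac{R^2}4. \tag{6}$$

We claim that there is $x'\in X$ with $\langle\nabla f(x),x'-x\rangle=0$ and

$$w:=\tfrac{31}{32}x'+\tfrac1{32}q^+\in x+K. \tag{7}$$

If $K$ is given by (3), then $x'=x$ will do.

Suppose that $K$ is given by (4). The step sizes in a stage sum to at most $3m\gamma\le1/4$. Lemmas 2.3 and 3.1 therefore show that

$$x+(E\cap\tfrac\ell4\mathbb{B})\subseteq X. \tag{8}$$

The component of $(q^+-x)/32$ along $x-q$ has length at most $R$. Its component in $F$ equals that of $(q^+-q)/32$, and so has length at most $\ell/16$. By Corollary 2.5 there is $\zeta\in E$ with $\|\zeta\|\le\ell/8$ and $(q^+-x)/32-\zeta\in K$. The point $x'=x-\frac{32}{31}\zeta$ satisfies (7) and lies in $X$ by (8). Since $E\perp\nabla f(x)$, the claim is proved.

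Both $x'$ and $q^+$ lie in $H$, and hence so does $w$. As $x+h$ is optimal over $H\cap(x+K)$, it follows from (6) and (7) that

$$\langle\nabla f(x),h\rangle\le\langle\nabla f(x),w-x\rangle\le-R^2/128 .$$

Finally, $\gamma\|h\|\le\ell$ for a short step, so

$$f(x)-f(x+\gamma h)\ge\frac{\gamma R^2}{128}-\frac{\ell^2}2=\frac{5\ell^2}2-\frac{\ell^2}2=2\ell^2 .\qquad\square$$

**Theorem 4.2** *Each complete stage of VNLP solves at most $3m$ subproblems and multiplies the gap by at most $1-\tau^2$. For $0<\varepsilon\le1/2$, the algorithm reaches accuracy $\varepsilon$ after $O((n\ln n)^{1/3}\ln(1/\varepsilon))$ subproblems, where the constant is absolute.*

**Proof** If the gap falls below $R^2/2$ during the stage, then by (5) its final value is at most $(1/2+\tau^2)R^2$. Otherwise Lemma 4.1 applies to all $m$ short steps, and the final value is at most

$$R^2+m\ell^2-2m\ell^2=(1-\tau^2)R^2 .$$

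The initial gap is $\frac12\|x^0-z\|^2$. After $k$ stages, Lemma 2.2(i) gives $\|x-x^*\|^2\le(1-\tau^2)^k\|x^0-z\|^2$. $\square$

The change of variables $x\mapsto Q^{1/2}x$ preserves parallelotopes and answers. It yields a bound that does not depend on conditioning.

**Corollary 4.3** *The bound of Theorem 4.2 also holds for minimizing $\frac12\langle x-z,Q(x-z)\rangle$ over $X$, where $Q$ is any given symmetric positive definite matrix and accuracy is measured in the norm $\|Q^{1/2}\cdot\|$.*

We now show that the exponent $1/3$ cannot be improved. Each subproblem will be answered using a new distant vertex. The resulting cut can barely distinguish this vertex from a hidden point close to $z$.

**Theorem 4.4** *Let $T\ge1$ and $N\ge2$ satisfy $T^3\ln N\le2^{-14}n$. No deterministic method that poses at most $T$ subproblems, each with a trust region defined by at most $N$ inequalities, has accuracy $1/4$ for all polytopes $X$ with at most $T+2$ vertices.*

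**Proof** Let $x^0=0$ and $\|z\|=1$, and put $e_0=z$. We may assume that exactly $T$ subproblems are posed. Let the $t$th be $\mathcal{LP}(c_t,B_t)$, and let $v_s$ be the normal of the cut $H_s$ returned in round $s<t$. Define

$$S_t:=\operatorname{span}\{z,\ c_1,\dots,c_t,\ b_1,\dots,b_{t-1},\ v_1,\dots,v_{t-1}\},$$

where the $b_s$ have been chosen in earlier rounds. Let $\Pi$ be the projection onto $S_t^\perp$, which has dimension at least $n/2$.

Consider the subspaces $V$ spanned by the images under $\Pi$ of between one and $T+1$ constraint normals of $B_t$. There are at most $N^{T+1}$ of them. A standard Gaussian vector $g$ in $S_t^\perp$ satisfies $\mathbb{E}\exp(\|\pi_V(g)\|^2/4)\le2^{(T+1)/2}$. The probability that $\|\pi_V(g)\|^2>16T\ln N$ for some $V$ is therefore at most

$$(\sqrt2N)^{T+1}N^{-4T}\le\tfrac12 .$$

By Chebyshev's inequality, $\|g\|^2<n/4$ has probability at most $16/n<1/2$. Rescaling a suitable $g$, we obtain $b_t\in S_t^\perp$ with

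$$\|b_t\|^2=4T,\qquad\|\pi_V(b_t)\|^2\le\frac{256\,T^2\ln N}{n}\le\frac1{64T}\quad\text{for every }V. \tag{9}$$

Set $x_t:=e_{t-1}+b_t$. Return the answer that Lemma 2.1 provides for $P_t:=\operatorname{conv}\{0,x_1,\dots,x_t\}$. Since $\Pi c_t=0$, the vector $\Pi v_t$ lies in one of the subspaces $V$. Let $w_t$ be the projection of $b_t$ onto the span of $\Pi v_t$, and put $e_t:=e_{t-1}+w_t$.

We have $\langle v_t,w_t\rangle=\langle v_t,b_t\rangle$, so $x_t\in H_t$ implies $e_t\in H_t$. All later vectors $b_s$ and $w_s$ are orthogonal to $v_t$, so $H_t$ also contains all later points $x_s$ and $e_s$. Thus every answer is valid for $P_T$, and every cut contains $e_T$.

The vectors $w_t$ are mutually orthogonal, because $w_t$ lies in $S_t^\perp$ and in the span of $S_t$ and $v_t$. By (9), $\|e_t-z\|\le1/8$ for all $t$. A point of $P_T$ has the form

$$\sum\alpha_tx_t=\alpha z+\sum\alpha_tb_t+\sum\alpha_t(e_{t-1}-z),\qquad\alpha_t\ge0,\quad\alpha:=\sum\alpha_t\le1 .$$

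The $b_t$ are orthogonal to $z$ and to one another, so $\|\sum\alpha_tb_t\|=2(T\sum\alpha_t^2)^{1/2}\ge2\alpha$. Lemma 2.6 now applies. $\square$

The restriction to deterministic methods is essential. This follows from the familiar fact that a random rotation makes all the coordinates of a fixed vector small.

**Proposition 4.5** *Let $R=\|x^0-z\|$ and $\beta=\sqrt{2\ln(4n)}$. At iteration $k$, let $K$ be a cube of half-width $\beta R/\sqrt n$ in an independent, uniformly random orthonormal basis. Solve $\mathcal{LP}(\nabla f(x^k),x^k+K)$, and let $x^{k+1}$ minimize $f$ on the segment from $x^k$ to the solution. Then for every fixed $X$ and $k\ge1$,*

$$\mathbb{E}\|x^k-x^*\|^2\le16R^2\ln(4n)/k .$$

**Proof** Assume $R>0$ and let $\delta_k=f(x^k)-f(x^*)$, so that $\|x^k-x^*\|^2\le2\delta_k\le R^2$. A coordinate of a random unit vector exceeds $\beta/\sqrt n$ in absolute value with probability at most $2e^{-\beta^2/2}=1/(2n)$ [3]. Hence, given the past, $x^*\in x^k+K$ with probability at least $1/2$.

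In that event the solution $x^k+h$ satisfies $\langle\nabla f(x^k),h\rangle\le-\delta_k$ and $\|h\|\le\beta R$. The step size $\delta_k/(\beta R)^2\le1$ reduces $f$ by at least $\delta_k^2/(2\beta^2R^2)$. By Jensen's inequality,

$$\mathbb{E}\delta_{k+1}\le\mathbb{E}\delta_k-(\mathbb{E}\delta_k)^2/(4\beta^2R^2),$$

which gives $\mathbb{E}\delta_k\le4\beta^2R^2/k$. $\square$

## 5 Special Case: Box Trust Regions

Practical codes impose move limits on the individual variables [19]. The trust region is then a *box*, that is, a product of bounded intervals. This preserves the constraint matrix of $X$, but we will see that it changes the exponent from $1/3$ to $1/2$. The upper bound is a simple consequence of Lemma 2.2, using centers that need not be feasible.

**Proposition 5.1** *Given $x\in X$ and a lower point $q$, one subproblem on a box suffices to multiply the gap by at most $1-1/(48\sqrt n)$. Hence $O(\sqrt n\ln(1/\varepsilon))$ such subproblems give accuracy $\varepsilon\le1/2$.*

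**Proof** Let $\Delta=\Delta(x,q)$ and $r^2=\Delta/\sqrt n$. Pose $\mathcal{LP}(\nabla f(x),B)$ with $B=q+[-r,r]^n$. If $f(q^+)-f(q)\ge r^2/2$ we are done.

Otherwise $q^+\in H\cap B$, so the answer contains a point $y$. By Lemma 2.2,

$$\langle\nabla f(x),x-y\rangle\ge\Delta(x,q^+)\ge\Delta/2,\qquad\|y-x\|^2\le(\sqrt{2\Delta}+r\sqrt n)^2\le6\sqrt n\,\Delta .$$

The step $(y-x)/(12\sqrt n)$ reduces $f$ by at least $\Delta/(48\sqrt n)$. $\square$

The lower bound needs two more lemmas. In this section $y(i)$ denotes the $i$th coordinate of $y$. The first lemma is the determinant argument for volumetric spanners [6].

**Lemma 5.2** *Let $v_1,\dots,v_t\in\mathbb{R}^n$ with $t\le T$, and let $F$ be a set of at least $2T$ coordinates. There is $D\subseteq F$ with $|D|=2T$ such that, for each $i\in F\setminus D$, some vector $w^i$ supported on $D\cup\{i\}$ is orthogonal to $v_1,\dots,v_t$ and satisfies $w^i(i)=1$ and $\|w^i\|^2\le2$.*

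**Proof** Put $p_j=(v_1(j),\dots,v_t(j))$ for $j\in F$, and work in the span of these vectors, which we may assume is nonzero. Choose $D$ to maximize $\det\sum_{j\in D}p_jp_j^\top$.

Fix $i\in F\setminus D$. Let $\Gamma=\sum_{j\in D\cup\{i\}}p_jp_j^\top$ and $\lambda_j=\langle p_j,\Gamma^{-1}p_j\rangle$. These $2T+1$ numbers sum to at most $T$. Deleting the term $j$ multiplies $\det\Gamma$ by $1-\lambda_j$. By the choice of $D$, the smallest of them is $\lambda_i$, so $\lambda_i\le1/2$.

Project the $i$th unit vector onto the space of vectors $w$ supported on $D\cup\{i\}$ with $\sum w(j)p_j=0$. The squared norm and the $i$th entry of the projection both equal $1-\lambda_i$. Dividing by $1-\lambda_i$ gives $w^i$. $\square$

The second lemma bounds the variation of a martingale with few states. Entropy is used for a similar purpose in [18].

**Lemma 5.3** *Let $\mu_0,\dots,\mu_T\in\mathbb{R}^T$. Suppose that each index $t$ is either terminal, with $\mu_t\in\{0,1\}^T$, or satisfies $\mu_t=\sum_{k<t}\alpha_{tk}\mu_k$ for a probability vector $(\alpha_{tk})_k$. In the latter case put $\delta_t=\sum_k\alpha_{tk}\|\mu_k-\mu_t\|$.*

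*Consider a random walk, with any initial distribution, that moves from a nonterminal $t$ to $k$ with probability $\alpha_{tk}$ and stops at a terminal index. Let $p_t$ be the probability that it visits $t$, and let $\mu$ be the expectation of $\mu_k$ at its final index $k$. Then*

$$\sum_{t\ \mathrm{nonterminal}}p_t\delta_t\le2\sqrt{T\ln n}\,\|\mu\|+2T/n .$$

**Proof** All sums over $(t,k)$ are restricted to pairs with $p_{tk}:=p_t\alpha_{tk}>0$. Put $\omega_{tk}=1/p_t+1/p_k$. The probability of leaving an index $t$ is at most $p_t$, as is that of entering it, so

$$\sum p_{tk}\,\omega_{tk}\le2T. \tag{10}$$

Along the walk the vectors $\mu_t$ form a nonnegative martingale with mean $\mu$. Fix a coordinate $l$. Conditioning on a visit to $k$ gives $p_k\mu_k(l)\le\mu(l)$, and hence

$$\max\{\mu_t(l),\mu_k(l)\}\le\mu(l)\,\omega_{tk}. \tag{11}$$

Let $\phi(s)=s\ln s$, with $\phi(0)=0$. This function vanishes at the terminal values, and $\phi''(s)=1/s$. We expand $\phi$ about $\mu_t(l)$, where the linear terms cancel by the martingale property. Reading $0/0$ as $0$, we obtain

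$$\sum p_{tk}\frac{(\mu_k(l)-\mu_t(l))^2}{2\max\{\mu_t(l),\mu_k(l)\}}\le\sum p_{tk}\big(\phi(\mu_k(l))-\phi(\mu_t(l))\big)\le-\phi(\mu(l)).$$

The last step follows by telescoping along the walk and applying Jensen's inequality at its start. Using (11) and summing over $l$,

$$\sum\frac{p_{tk}}{\omega_{tk}}\|\mu_k-\mu_t\|^2\le2\sum_l\mu(l)^2\ln\frac1{\mu(l)}\le2\Big(\|\mu\|^2\ln n+\frac T{n^2}\Big),$$

since $s^2\ln(1/(ns))\le n^{-2}$ for $s>0$. The result follows from (10) and the Cauchy–Schwarz inequality. $\square$

**Theorem 5.4** *There is an absolute constant $c_0>0$ with the following property. If $1\le T\le c_0\sqrt n/\ln^2n$, then no deterministic method that poses at most $T$ subproblems on boxes has accuracy $1/4$ for all polytopes $X$ with at most $T+2$ vertices. The centers, side lengths and objectives may be arbitrary.*

**Proof** In each round we move a hidden point toward a few nearby walls of the box. If a solution still puts substantial weight on the hidden point, the box must have room in many other coordinates, and we use this room to add noise. Lemma 5.3 controls the total effect of the remaining rounds.

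Taking $c_0$ small makes $n$ large and $T^2\ln^4 n/n$ small, and we use this freely. Let $x^0=0$, let $z$ be the first unit vector, and put

$$\eta:=\sqrt{128T/n},\qquad a:=4\eta\sqrt{\ln n},\qquad\kappa:=18a\sqrt{\ln n}.$$

Start with $x_0=0$, $\mu_0=0$, $e_0=z$ and $F_0=\{2,\dots,n\}$. Round $t$ produces a cut $H_t$ with normal $v_t$, points $x_t$ and $e_t$, a set $F_t\subseteq F_{t-1}$ of unused coordinates, a vector $\mu_t\in\mathbb{R}^T$ supported on $\{1,\dots,t\}$, and a vector $b_t\in\mathbb{R}^n$. Let $M$ be the $n\times T$ matrix with columns $b_t$, where columns not yet chosen are zero. We maintain the following properties.

(a) The points $x_0,\dots,x_t,e_t$ lie in each of $H_1,\dots,H_t$. Their first coordinates are at most $1$, and $e_t(1)=1$.

(b) On $F_t$, the point $e_t$ vanishes and each $x_j$ agrees with $M\mu_j$.

(c) For every $\nu\in\mathbb{R}^T$, fewer than $T$ coordinates of $M\nu$ exceed $a\|\nu\|$ in absolute value.

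(d) Every column drawn in Case 2 below satisfies $\|b_t\|^2\ge16T$ and $\|b_t\|_\infty\le a$.

The columns are random, and we abandon the construction if (c) or (d) fails. Each round uses at most $2T+8\ln n$ coordinates, so at least $0.9n$ always remain unused.

*Moving the hidden point.* Let the $t$th subproblem be $\mathcal{LP}(c_t,B_t)$. Apply Lemma 5.2 to $v_1,\dots,v_{t-1}$ and $F_{t-1}$, and let $F'=F_{t-1}\setminus D$. For a point $x$, a coordinate $i$ and a sign $\sigma$, define the room

$$r(x;i,\sigma):=\max_{y\in B_t}\sigma(y(i)-x(i)),\qquad r(x;i):=\min_{\sigma=\pm1}r(x;i,\sigma).$$

These numbers may be negative. For $j<t$ let $\rho_j$ be a median of $r(x_j;i)$ over $i\in F'$. We say that $(i,\sigma)$, with $i\in F'$, *blocks* $j$ if

$$r(x_j;i,\sigma)\le\rho_j\quad\text{and}\quad|x_k(i)-x_j(i)|\le a\|\mu_k-\mu_j\|\ \text{ for all }k<t. \tag{12}$$

By (b) and (c), each $j$ is blocked, with a suitable sign, by at least $|F'|/2-T^2\ge n/3$ coordinates. At least $n/4$ of these remain after any $8\ln n$ coordinates are excluded. Among the at most $2n$ signed coordinates, some remaining one therefore blocks an eighth of any given set of indices $j$.

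Greedy selection gives a set $J\subseteq F'$ with $|J|\le8\ln n$, and signs $\sigma_i$, such that every $j<t$ is blocked by some $(i,\sigma_i)$ with $i\in J$. Set

$$e_t:=e_{t-1}+\kappa\sum_{i\in J}\sigma_iw^i,\qquad F_t:=F'\setminus J .$$

Then $e_t$ satisfies all earlier cuts, vanishes on $F_t$, and has $e_t(i)=\sigma_i\kappa$ for $i\in J$. The increments $e_t-e_{t-1}$ have disjoint supports, so

$$\|e_t-z\|^2\le2T\kappa^2(8\ln n)^2=O(T^2\ln^4n/n),\qquad\text{and hence}\quad\|e_t-z\|\le\tfrac18. \tag{13}$$

*Answering the subproblem.* Take any answer for the polytope $\operatorname{conv}\{x_0,\dots,x_{t-1},e_t\}$, and let $H_t$ be its cut. If $H_t\cap B_t=\emptyset$, return it and set $x_t$, $\mu_t$ and $b_t$ to zero. Otherwise the answer contains a point $y$. Since $x_0=0$, we can write

$$y=\sum_{k<t}\alpha_{tk}x_k+\theta_te_t,\qquad\alpha_{tk}\ge0,\quad\sum_k\alpha_{tk}=1,\quad0\le\theta_t\le\alpha_{t0}. \tag{14}$$

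Put $\bar\mu=\sum_k\alpha_{tk}\mu_k$ and $\delta_t=\sum_k\alpha_{tk}\|\mu_k-\bar\mu\|$.

*Case 1: $\theta_t\kappa\le6a\delta_t$.* Return $y$ and $H_t$. Set $x_t:=y$, $\mu_t:=\bar\mu$ and $b_t:=0$. Properties (a) and (b) are preserved.

*Case 2: $\theta_t\kappa>6a\delta_t$.* Choose $j<t$ with $\|\mu_j-\bar\mu\|\le\delta_t$, and let $(i,\sigma_i)$ with $i\in J$ block $j$. Since $y\in B_t$, (12) and (14) give

$$\rho_j\ge\sigma_i(y(i)-x_j(i))\ge\theta_t\kappa-a\sum_k\alpha_{tk}\|\mu_k-\mu_j\|\ge\theta_t\kappa-2a\delta_t .$$

On $F_t$ we have $y-x_j=M(\bar\mu-\mu_j)$. By (c) and the definition of $\rho_j$, at least $|F'|/2-|J|-T\ge n/3$ coordinates $i'\in F_t$ satisfy

$$r(y;i')\ge\rho_j-a\delta_t\ge\theta_t\kappa/2\ge\theta_ta. \tag{15}$$

Let $V$ be the space of vectors that are supported on these coordinates and orthogonal to $c_t$, $v_1,\dots,v_t$ and $b_1,\dots,b_{t-1}$. Then $\dim V\ge n/4$. Draw $\xi$ uniformly from $\{-1,1\}^n$ and set

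$$b_t:=\eta\,\pi_V(\xi),\qquad x_t:=e_t+b_t,$$

and let $\mu_t$ be the $t$th unit vector. Properties (a) and (b) are again preserved.

Return $y+\theta_tb_t$ and $H_t$. This point is a convex combination of $x_0,\dots,x_t$ by (14). It lies in $B_t$ by (15) and (d), and it has the same objective value as $y$. It therefore minimizes the objective over $H_t\cap B_t$.

*The construction can be completed.* Given the past, $\mathbb{E}\exp\langle w,b_t\rangle\le\exp(\eta^2\|w\|^2/2)$ for every $w$. This also holds for zero columns, including those left after the construction is abandoned. Hence, for fixed unit vectors $w$ and $\nu$ and every $s>0$, the final matrix satisfies

$$\Pr\{\langle w,M\nu\rangle>s\}\le\exp(-s^2/(2\eta^2)). \tag{16}$$

If (c) fails, some $T\times T$ submatrix of $M$ has operator norm greater than $a\sqrt T$. The unit sphere of $\mathbb{R}^T$ has a $\frac14$-net with at most $9^T$ points, and the operator norm is at most twice the maximum of the bilinear form over pairs of net points. By (16), property (c) fails with probability at most

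$$(81n)^T\exp(-a^2T/(8\eta^2))=(81/n)^T .$$

Also by (16), some entry of $M$ exceeds $a$ in absolute value with probability at most $2Tn^{-7}$.

Finally, $\|\pi_V(\xi)\|^2$ has mean $\dim V$ and variance at most $2\dim V$. By Chebyshev's inequality, some drawn column has $\|b_t\|^2<\eta^2n/8=16T$ with probability at most $32T/n$. These three probabilities sum to less than one. We fix an outcome for which all $T$ rounds are completed.

*The final estimate.* By (a), the answers are valid for $P=\operatorname{conv}\{x_0,\dots,x_T\}$, and all cuts contain $e_T$. In view of (13), it remains to check condition (ii) of Lemma 2.6.

Let $y\in P$, and use its convex weights as the initial distribution in Lemma 5.3. The nonterminal indices are the rounds in Case 1. Repeated substitution of (14) gives

$$y=\sum_{\text{Case 1}}p_t\theta_te_t+\sum_{\text{Case 2}}p_te_t+M\mu ,$$

where $\mu(t)=p_t$ for the rounds in Case 2 and $\mu(t)=0$ otherwise.

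Let $\alpha$ be the sum of the coefficients of the $e_t$. Since $M\mu\perp z$, we have $\alpha=y(1)\le1$. By (13), $y=\alpha z+M\mu+w$ with $\|w\|\le1/8$.

In Case 1 we have $\theta_t\le\delta_t/(3\sqrt{\ln n})$, so Lemma 5.3 yields

$$\alpha\le\frac{2\sqrt{T\ln n}\,\|\mu\|+2T/n}{3\sqrt{\ln n}}+\sqrt T\|\mu\|\le2\sqrt T\|\mu\|+\frac Tn .$$

The columns of $M$ are orthogonal. By (d),

$$\|M\mu\|\ge4\sqrt T\|\mu\|\ge2\alpha-2T/n\ge2\alpha-\tfrac18,$$

as required. $\square$

Note that logarithmic factors remain between the upper and lower bounds in both settings. The lower bounds concern a fixed accuracy, so they do not show that the factor $\ln(1/\varepsilon)$ is necessary. We also leave open whether randomization can improve on $\sqrt n$ when only boxes are allowed.
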